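# The limits of reversibility for symmetric distinguishability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salzmann, Datta, Gour, Wang and Wilde showed that copies of a quantum state carrying one binary label can be converted reversibly into copies of another, at the ratio of the quantum Chernoff divergences $\xi$. We study how far this theorem extends when $L$ independent labels, each carried by $n$ copies, are converted jointly. We keep their error measure and their free operations, the conditional doubly stochastic (CDS) maps. The ratio remains optimal while the expected number of misidentified labels tends to zero, that is, up to $L\approx2^{n\xi}$.

This threshold is sharp. For a commuting initial source and a full-rank target, the cost per copy jumps there to the log-Euclidean Chernoff divergence. It equals the geometric Chernoff divergence once $L$ grows faster than an explicit exponential. The three costs can be arbitrarily far apart, even for qubits.

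For all sources with distinct, nonorthogonal states, we prove a continuum of further bounds on the rate. Each applies beyond an explicit exponential growth of $L$, and each is attained by an example. The Chernoff ratio is restored for every $L$ by locally balanced maps, which coincide with CDS maps for one binary label.

## 1 Introduction

In a reversible resource theory, a single number fixes every conversion rate. It is therefore important to know how much of this simplicity survives when the same objects are processed on a larger scale.

In this paper, we put that question to the resource theory of symmetric distinguishability (SD) of Salzmann, Datta, Gour, Wang and Wilde [SDGWW21]. Their axioms, free operations and error measure apply to any number of hypotheses. Their reversibility theorem concerns two hypotheses, and they ask whether it extends to more. We find that it does, up to a sharp threshold, and we quantify its failure beyond that threshold.

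### 1.1 Overview of symmetric distinguishability with many labels

A *source* is a classical-quantum state $\rho$, and $\rho^{(n)}$ denotes the source that emits $n$ copies under one label:
$$\rho=\sum_xp_x|x\rangle\langle x|\otimes\rho_x,\qquad \rho^{(n)}=\sum_xp_x|x\rangle\langle x|\otimes\rho_x^{\otimes n}.$$
The source is *elementary* if $x$ is a bit. For elementary sources, [SDGWW21] proves that the optimal rate $m/n$ for $\rho^{(n)}\mapsto\sigma^{(m)}$ is $\xi(\rho)/\xi(\sigma)$.

We consider the transformation
$$(\rho^{(n)})^{\otimes L}\longmapsto(\sigma^{(m)})^{\otimes L}.\tag{1.1}$$
All $L$ labels must be kept, and the error is measured on the whole output. This is the task of [SDGWW21] for the sources $\rho^{\otimes L}$ and $\sigma^{\otimes L}$. These have $2^L$ hypotheses, and their multiple Chernoff divergences are still $\xi(\rho)$ and $\xi(\sigma)$. We let $L$ depend on $n$ in an arbitrary way.

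Two lines of earlier work are closest to ours. The first counts the work or purity obtainable per label from fixed side information [NG17, MLA19, JGW25]. In particular, Ji, Gour and Wilde [JGW25] prove reversibility under quantum feedback and show that classical feedback extracts less work. In (1.1) the number of labels is conserved and the rate counts copies per label, so different quantities arise.

The second line concerns exact conversion of a pair of states by a channel. Verhagen, Tomamichel and Haapasalo [VTH25] show that the $\alpha$-$z$ divergences govern this task for a class of direct sums of pure states. Further divergences constrain general pairs [Cha26]. Such bounds do not carry over directly to (1.1), where errors are allowed and a permutation of strings can move uncertainty between labels. For commuting targets, we show that only the Chernoff constraint survives.

The log-Euclidean and geometric Chernoff divergences have appeared as bounds on the error exponent of state exclusion [MNW24, JMMW24]. Here they give exact rates.

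### 1.2 Main results

Priors are strictly positive throughout. The two states of an elementary source are assumed distinct and nonorthogonal.

- For one label from a fixed alphabet, the optimal rate is the ratio of the multiple Chernoff divergences, when these are positive and finite (Proposition 2.3). This answers the question in [SDGWW21].
- In (1.1), the rate is $\xi(\rho)/\xi(\sigma)$ if the expected number of misidentified labels vanishes, or if the target states commute (Theorem 3.2).
- There are divergences $\xi_z$, $z\geq1$, with $\xi_1=\xi$, such that the rate is at most $\xi_z(\rho)/\xi_z(\sigma)$ once $\liminf\frac1n\log L>\xi_z(\rho)$ (Theorem 3.3). Each of these bounds is attained in an example where the others are loose (Proposition 5.2).
- For a commuting initial source and a full-rank target, we find the exact rate in three regimes. It is governed successively by the usual, log-Euclidean and geometric Chernoff divergences (Theorem 4.1).
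- Take two full-rank qubit sources, not both commuting, each emitting two states of equal spectrum. Exponentially beyond the threshold, they are reversibly interconvertible only if their pairs of states are unitarily equivalent (Theorem 5.1).
- Under locally balanced maps, the rate is $\xi(\rho)/\xi(\sigma)$ for every growth of $L$ (Theorem 6.1).

Section 2 collects the ingredients. Section 3 treats general transformations and Section 4 treats dilution. Section 5 contains examples, and Section 6 enlarges the class of free operations.

## 2 Some key ingredients

### 2.1 Sources, free operations and the error measure

All systems are finite-dimensional, logarithms are to base two, and $h$ is the binary entropy. The priors of $\rho$ and $\sigma$ are $p_x$ and $q_x$. A source is *commuting* if its states commute, and *faithful* if they all have full rank.

We write $T(\cdot,\cdot)$ for half the trace norm of the difference. Two states that dominate a common positive operator of trace $1-\epsilon$ satisfy $T\le\epsilon$.

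A *CDS map* [GGH+18] applies an instrument $\{\mathcal E_\pi\}$ to the quantum system and then applies the outcome $\pi$, a permutation, to the label. The optimal guessing probability satisfies [KRS09]
$$p_{\rm guess}(\rho)=1-p_{\rm err}(\rho)=\min\{\operatorname{Tr}Y:\ Y\ge p_x\rho_x\text{ for all }x\}.\tag{2.1}$$
It is multiplicative under tensor products and does not increase under CDS maps. By (2.1),
$$E_x\ge0,\quad\sum_xE_x\le V\,\mathbb 1\quad\Longrightarrow\quad\sum_xp_x\operatorname{Tr}E_x\rho_x\le V\,p_{\rm guess}(\rho).\tag{2.2}$$

The error measure of [SDGWW21] is the scaled trace distance
$$D'(\tilde\sigma,\sigma)=T(\tilde\sigma,\sigma)/p_{\rm err}(\sigma).$$
It is at least $T$, and it does not increase when a CDS map is applied to both arguments.

For real $t>0$, let $V(L,t)$ be the size of a Hamming ball of radius $t$ in $\{0,1\}^L$. We use the standard estimate
$$\log V(L,t)\le L\,h(t/L)\le t\log(eL/t)\qquad(t\le L/2).\tag{2.3}$$

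### 2.2 A family of Chernoff divergences

For $A,B\ge0$, $s\in(0,1)$ and $1\le z<\infty$, let
$$Q_{s,z}(A,B)=\operatorname{Tr}\big(A^{\frac s{2z}}B^{\frac{1-s}z}A^{\frac s{2z}}\big)^z=\big\|A^{\frac s{2z}}B^{\frac{1-s}{2z}}\big\|_{2z}^{2z}.$$
This function is multiplicative, homogeneous of degree one and jointly concave [Hia13, AD15]. Consequently, for $A_j,B_j\geq0$,
$$\sum_jA_j\le A,\quad\sum_jB_j\le B\quad\Longrightarrow\quad\sum_jQ_{s,z}(A_j,B_j)\le Q_{s,z}(A,B).\tag{2.4}$$

**Definition 2.1.** For an elementary source $\sigma$, set
$$\xi_z(\sigma)=-\log\inf_{0<s<1}Q_{s,z}(\sigma_0,\sigma_1),\qquad \xi=\xi_1.$$
If $\sigma$ is faithful, its *log-Euclidean* and *geometric* Chernoff divergences are
$$\xi_\infty(\sigma)=-\log\min_{0\le s\le1}\operatorname{Tr}e^{s\ln\sigma_0+(1-s)\ln\sigma_1},\qquad \hat\xi(\sigma)=-\log\min_{0\le s\le1}\operatorname{Tr}\big[\sigma_0(\sigma_0^{-1/2}\sigma_1\sigma_0^{-1/2})^s\big].$$

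Our standing assumption means that $0<\xi<\infty$. By the Araki–Lieb–Thirring inequality [Ara90], $\xi_z$ is nondecreasing in $z$. For faithful sources it tends to $\xi_\infty$ by the Lie–Trotter formula, and $\xi_\infty\le\hat\xi$ [HP93].

The quantum Chernoff theorem [ACM+07, NS09] states that
$$p_{\rm err}(\rho^{(n)})=2^{-n\xi(\rho)+o(n)}.\tag{2.5}$$
Li [Li16] proved (2.5) for every finite alphabet, with $\xi$ the smallest pairwise Chernoff divergence.

We also need Matsumoto's reverse test [Mat13]. For faithful $\sigma$, diagonalize $\sigma_0^{-1/2}\sigma_1\sigma_0^{-1/2}=\sum_yl_y|y\rangle\langle y|$. The vectors $v_y=\sigma_0^{1/2}|y\rangle$ form a basis. Let $\tau_y$ be the pure state along $v_y$. Then
$$\sigma_x=\sum_yP_x(y)\tau_y,\qquad P_0(y)=\|v_y\|^2,\quad P_1(y)=l_y\|v_y\|^2.\tag{2.6}$$
Let $\hat\sigma$ be the commuting source with distributions $P_0,P_1$ and prior $q$. By construction, $\xi(\hat\sigma)=\hat\xi(\sigma)$.

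**Lemma 2.2.** For $A,B\geq0$, $s\in(0,1)$ and $1\le z<\infty$,
$$\min_{0\le M\le\mathbb 1}\operatorname{Tr}[(\mathbb 1-M)A+MB]\le\min\{\operatorname{Tr}A,\operatorname{Tr}B\}^{1-1/z}\,Q_{s,z}(A,B)^{1/z}.$$
Moreover $\xi_z(\rho)\le z\,\xi(\rho)$, with strict inequality if $\rho$ is faithful and $z>1$.

**Proof.** Put $v=(1-s)/z$ and $C=A^{s/2z}B^vA^{s/2z}$. By [ACM+07, Theorem 1], the left side is at most $\operatorname{Tr}A^{1-v}B^v$. Hölder's inequality gives
$$\operatorname{Tr}A^{1-v}B^v=\operatorname{Tr}A^{1-1/z}C\le(\operatorname{Tr}A)^{1-1/z}Q_{s,z}(A,B)^{1/z}.\tag{2.7}$$
The symmetry $Q_{s,z}(A,B)=Q_{1-s,z}(B,A)$ completes the first claim.

Applied to $\rho_0,\rho_1$, (2.7) gives $\xi_z\le z\xi$. For faithful $\rho$, the infimum defining $\xi_z$ is attained inside $(0,1)$, because $Q_{s,z}\to1$ at both ends. If $z>1$, equality in (2.7) requires $C^z\propto A$. For faithful states this forces $\rho_0=\rho_1$, which is excluded. ∎

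### 2.3 One label from an arbitrary alphabet

Guessing the label and preparing the target is the protocol used in [SDGWW21] to explain why $T$ must be rescaled. It is also nearly optimal for $D'$.

**Proposition 2.3.** For sources $\rho,\sigma$ on the same finite alphabet, with $p_{\rm err}(\sigma)>0$,
$$\frac{p_{\rm err}(\rho)}{p_{\rm err}(\sigma)}-1\le\min_{\mathcal N\in{\rm CDS}}D'(\mathcal N(\rho),\sigma)\le\frac{p_{\rm err}(\rho)}{p_{\rm err}(\sigma)}.\tag{2.8}$$
If $0<\xi(\rho),\xi(\sigma)<\infty$, the least error in $\rho^{(n)}\mapsto\sigma^{(\lfloor nR\rfloor)}$ tends to zero for $R<\xi(\rho)/\xi(\sigma)$ and to infinity for $R>\xi(\rho)/\xi(\sigma)$.

**Proof.** Make an optimal guess $\hat x$, draw $y$ from $q$, exchange the labels $\hat x$ and $y$, and prepare $\sigma_y$. The output dominates $p_{\rm guess}(\rho)\,\sigma$, which gives the upper bound. The lower bound follows from
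$$p_{\rm err}(\rho)\le p_{\rm err}(\mathcal N(\rho))\le p_{\rm err}(\sigma)+T(\mathcal N(\rho),\sigma).$$
The last claim follows from (2.5). ∎

## 3 Asymptotic transformation task for many labels

From now on $\rho$ and $\sigma$ are elementary.

**Definition 3.1.** Let $(L_n)$ be a sequence of positive integers. A rate $R>0$ is *achievable* if there are CDS maps $\mathcal N_n$ with
$$D'\Big(\mathcal N_n\big((\rho^{(n)})^{\otimes L_n}\big),\ (\sigma^{(\lfloor nR\rfloor)})^{\otimes L_n}\Big)\to0.$$
The optimal rate $R_L(\rho\mapsto\sigma)$ is the supremum of the achievable rates, or zero if there are none.

Discarding copies is a CDS map, so every positive rate below an achievable rate is achievable. We measure the growth of $L_n$ by
$$\Lambda_n=L_n\,p_{\rm err}(\rho^{(n)}),\qquad r=\liminf_{n\to\infty}\tfrac1n\log L_n\in[0,\infty].$$
Here $\Lambda_n$ is the expected number of labels that optimal measurements misidentify.

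**Theorem 3.2 (Persistence of the Chernoff ratio).** For every sequence $(L_n)$,
$$R_L(\rho\mapsto\sigma)\le\xi(\rho)/\xi(\sigma).$$
Equality holds if $\Lambda_n\to0$ or if $\sigma$ is commuting. If $\sigma$ is faithful, then $R_L(\rho\mapsto\sigma)\ge\xi(\rho)/\hat\xi(\sigma)$.

**Theorem 3.3 (Bounds beyond the threshold).** Let $1\le z<\infty$. If $r>\xi_z(\rho)$, then
$$R_L(\rho\mapsto\sigma)\le\xi_z(\rho)/\xi_z(\sigma).$$
At every larger rate, the trace distance to the target tends to one for every sequence of CDS maps.

**Corollary 3.4.** Suppose that $r>\xi(\rho)$.

1. If $\rho$ is faithful and $\sigma$ emits pure states, then $R_L(\rho\mapsto\sigma)<\xi(\rho)/\xi(\sigma)$.
2. Let $(L'_n)$ have growth exponent $r'>\xi(\sigma)$, and suppose that $R_L(\rho\mapsto\sigma)\,R_{L'}(\sigma\mapsto\rho)=1$. Then $\xi_z(\rho)=R_L(\rho\mapsto\sigma)\,\xi_z(\sigma)$ for all $1\le z<\min\{r/\xi(\rho),\,r'/\xi(\sigma)\}$.

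**Proof.** By Lemma 2.2, Theorem 3.3 applies whenever $z<r/\xi(\rho)$. For part 1, take such a $z>1$ and use $\xi_z(\rho)<z\xi(\rho)$ and $\xi_z(\sigma)=z\xi(\sigma)$. For part 2, apply the theorem in both directions. ∎

Thus the threshold exponent $\xi(\rho)$ cannot be raised for any faithful initial source.

In the asymptotic proofs we abbreviate
$$L=L_n,\quad m=\lfloor nR\rfloor,\quad\varepsilon=p_{\rm err}(\rho^{(n)}),\quad\varepsilon'=p_{\rm err}(\sigma^{(m)}),\quad\Lambda=L\varepsilon.$$
We take $n$ large, and $\alpha$ denotes a positive constant independent of $n$. If one label has error probability $b$, then $L$ independent labels have error probability $1-(1-b)^L$, and
$$\tfrac12\min\{1,Lb\}\le1-(1-b)^L\le Lb.\tag{3.1}$$
By (2.3) and (2.5), the following hold uniformly in $L$:
$$\log V(L,n\Lambda)=O(n^2\Lambda),\tag{3.2}$$
$$V(L,Lb/n^2)\,(1-b)^L\le e^{-(1-o(1))Lb}\qquad\text{if }2^{-O(n)}\le b\le\tfrac12.\tag{3.3}$$

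### 3.1 Proof of Theorem 3.2 — Persistence of the Chernoff ratio

#### 3.1.1 Achievability

The protocol collects the uncertainty about all the labels and places it in positions where the target does not reveal its label.

**Proposition 3.5.** Let $\Omega\ge0$ act on the quantum system of $\sigma$. Put $w=\operatorname{Tr}\Omega>0$ and $\delta=\sum_x\operatorname{Tr}(\Omega-q_x\sigma_x)_+$. If $\log V(L,t)\le Lw/2$, then some CDS map satisfies
$$T(\mathcal N(\rho^{\otimes L}),\sigma^{\otimes L})\le\frac{L\,p_{\rm err}(\rho)}t+\frac4{Lw}+L\delta.$$

**Proof.** We may assume $\delta\le1$. Let $\tilde\sigma$ be the source with blocks
$$\frac{q_x\sigma_x+(\Omega-q_x\sigma_x)_+}{1+\delta}.$$
Then $T(\tilde\sigma^{\otimes L},\sigma^{\otimes L})\le L\delta$, and both blocks dominate $\Omega/(1+\delta)$.

Hence $\tilde\sigma$ can be generated as follows. Draw $y\in\{0,1,*\}$, where $*$ has probability $2w/(1+\delta)\ge w$, and prepare a state depending only on $y$. The label is $y$ if $y\ne*$, and is uniformly random otherwise.

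For $\tilde\sigma^{\otimes L}$, the label is therefore uniform on a random subcube $C_y$, indexed by $y\in\{0,1,*\}^L$. Its dimension is binomial with mean at least $Lw$. By Chebyshev's inequality, $|C_y|\ge V(L,t)$ except with probability at most $4/(Lw)$.

The CDS map measures each factor of $\rho^{\otimes L}$ optimally, obtaining a string $\hat x$. It independently draws $y$ and prepares the corresponding state. If $|C_y|\ge V(L,t)$, it picks a uniformly random injection of the ball of radius $t$ around $\hat x$ into $C_y$. It extends this injection to a permutation and applies it. Otherwise it applies the identity permutation.

By Markov's inequality, the true label lies outside the ball with probability at most $L\,p_{\rm err}(\rho)/t$. Outside the two exceptional events, the new label is exactly uniform on $C_y$. ∎

**Lemma 3.6.** Let $0<R<\xi(\rho)/\xi(\sigma)$. Then $R$ is achievable if $\Lambda_n\to0$. It is also achievable if there are $\Omega_n\ge0$ such that, for large $n$,
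$$\operatorname{Tr}\Omega_n\ge n^3\varepsilon,\qquad\text{and}\qquad L\sum_x\operatorname{Tr}(\Omega_n-q_x\sigma_x^{\otimes m})_+\to0.$$

**Proof.** By (2.5), $\varepsilon'\ge2^{\alpha n}\varepsilon$. By (2.8) and (3.1), guessing and preparing gives
$$D'\le2\max\{\Lambda,2^{-\alpha n}\}.\tag{3.4}$$
This proves the first claim, and handles all $n$ with $\Lambda\le1/n$ in the second.

If $\Lambda>1/n$, then $L\varepsilon'\ge1$, so $D'\le2T$. Apply Proposition 3.5 to $\rho^{(n)}$ and $\sigma^{(m)}$ with $t=n\Lambda$. Its hypothesis holds by (3.2), because $Lw\ge n^3\Lambda$. We obtain $T\le1/n+4/n^2+o(1)$. ∎

Suppose now that $\sigma_x=\sum_yP_x(y)\tau_y$ for distributions $P_x$ and states $\tau_y$. Take
$$\Omega_n=\sum_{y_1,\dots,y_m}\min_x\Big\{q_x\prod_iP_x(y_i)\Big\}\ \tau_{y_1}\otimes\cdots\otimes\tau_{y_m}.$$
This operator lies below both $q_x\sigma_x^{\otimes m}$. Its trace is $2^{-m\xi(P_0,P_1)+o(m)}$, where $\xi(P_0,P_1)\geq\xi(\sigma)$ is the classical Chernoff divergence. So every $R<\xi(\rho)/\xi(P_0,P_1)$ is achievable. For commuting $\sigma$ use a common eigenbasis, and for faithful $\sigma$ use (2.6).

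#### 3.1.2 Converse

Let $R>\xi(\rho)/\xi(\sigma)$, so that $\varepsilon'\le2^{-\alpha n}\varepsilon$. We use only that the output has guessing probability at most $(1-\varepsilon)^L$.

If $\Lambda\le1$, the lower bound in (2.8) and (3.1) give $D'\ge2^{\alpha n-1}-1$.

If $\Lambda>1$, apply the optimal measurement for $\sigma^{(m)}$ to each of the $L$ output systems. Accept if the resulting string is within distance $t=\Lambda/n^2$ of the label. The target is accepted with probability at least $1-L\varepsilon'/t=1-o(1)$. By (2.2) and (3.3), the output is accepted with probability at most $e^{-1+o(1)}$.

In both cases $D'$ stays away from zero. ∎

### 3.2 Proof of Theorem 3.3 — Bounds beyond the threshold

A *hint* for a source $\omega_{XA}$ is an extension $\omega_{XJA}$ that is classical on $XJ$. We will find a hint that confines the initial label to a short list while leaving it hard to guess. A CDS map preserves both properties. We then show that no state near the target has such a hint.

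#### 3.2.1 A one-shot lower bound on the error

Trading a classical hint against quantum information is familiar from [HJW02]. The proof below also uses successive measurements given the true earlier labels, as in the analysis of polar codes [WG13].

**Proposition 3.7.** Let $\omega$ be a source on $\{0,1\}^L$ with hint $J$. Let $\mathcal N$ be a CDS map and $T=T(\mathcal N(\omega),\sigma^{\otimes L})$. For all $N,t>0$, $s\in(0,1)$ and $1\le z<\infty$,
$$\sqrt{1-(1-T)^2}\ \ge\ 1-\frac{H(X|J)_\omega}N-\frac{N^{1-1/z}\big(L\,Q_{s,z}(\sigma_0,\sigma_1)\big)^{1/z}}t-V(L,t)\,p_{\rm guess}(X|JA)_\omega.$$

**Proof.** *Step 1: a hint for the output.* Apply $\mathcal N$ to $\omega_{XJA}$ and record $K=(J,\pi)$. Call the result $\tilde\sigma_{XKB}$, where $B=B_1\cdots B_L$. A holder of $JA$ can run the instrument and undo $\pi$ on any guess. Hence
$$p_{\rm guess}(X|KB)_{\tilde\sigma}\le p_{\rm guess}(X|JA)_\omega.\tag{3.5}$$
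For $k=(j,\pi)$, let $S_k$ be the image under $\pi$ of $\{x:\Pr_\omega(x|j)\ge2^{-N}\}$. Then $|S_k|\le2^N$, and Markov's inequality gives
$$\Pr_{\tilde\sigma}(X\notin S_K)\le H(X|J)_\omega/N.\tag{3.6}$$

*Step 2: a hint for the target.* By Uhlmann's theorem, $\sigma^{\otimes L}$ has an extension $\bar\sigma_{XKB}$ whose fidelity with $\tilde\sigma_{XKB}$ equals that of the $XB$ marginals. Dephasing $XK$ preserves the marginal and does not decrease the fidelity. So we may take $\bar\sigma$ classical on $XK$, with blocks $\bar\sigma_{x,k}$. By the Fuchs–van de Graaf inequalities,
$$T(\bar\sigma,\tilde\sigma)\le\sqrt{1-(1-T)^2}.\tag{3.7}$$

*Step 3: measurements on the target.* For a position $i$, a value $k$, a prefix $u\in\{0,1\}^{i-1}$ and a bit $b$, let $A^b_{iku}$ be the marginal on $B_i$ of
$$\sum_{x\in S_k:\ x_{<i}=u,\ x_i=b}\bar\sigma_{x,k}.$$
Let $\{M^0_{iku},M^1_{iku}\}$ be an optimal measurement for the pair $(A^0_{iku},A^1_{iku})$. Its error weight is $\epsilon_{iku}=\sum_b\operatorname{Tr}M^{1-b}_{iku}A^b_{iku}$.

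For each $i$ we have $\sum_{k,u}A^b_{iku}\le q_b\sigma_b\le\sigma_b$. By (2.4),
$$\sum_{i,k,u}Q_{s,z}(A^0_{iku},A^1_{iku})\le L\,Q_{s,z}(\sigma_0,\sigma_1).$$
Next, condition the distribution of $(X,K)$ under $\bar\sigma$ on $X\in S_K$. (If this event is null, all $A^b_{iku}$ vanish.) Using $\min\{p,1-p\}\le h(p)$ and the chain rule for the conditioned distribution,
$$\sum_{i,k,u}\min_b\operatorname{Tr}A^b_{iku}\le\sum_iH(X_i|X_{<i}K)=H(X|K)\le N.$$
Lemma 2.2 and Hölder's inequality for sums now give
$$\sum_{i,k,u}\epsilon_{iku}\le N^{1-1/z}\big(L\,Q_{s,z}(\sigma_0,\sigma_1)\big)^{1/z}.\tag{3.8}$$

*Step 4: a test separating the two extensions.* Read $x$ and $k$. Measure each $B_i$ with the measurement indexed by $(i,k,x_{<i})$, obtaining $\hat x_i$. Reject if $x\in S_k$ and $\hat x$ differs from $x$ in more than $t$ positions.

Under $\bar\sigma$, the expected number of differences, counted on the event $x\in S_k$, is the left side of (3.8). So $\bar\sigma$ is rejected with probability at most $1/t$ times the right side.

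Given $x$ and $k$, the event of at most $t$ differences has measurement operator
$$E_{x,k}=\sum_{v\in\{0,1\}^L:\ |v|\le t}\ \bigotimes_{i=1}^LM^{x_i\oplus v_i}_{i,k,x_{<i}}.$$
For fixed $v$, summing the tensor product over $x_L$, then $x_{L-1}$, and so on gives the identity. Hence $\sum_xE_{x,k}=V(L,t)\mathbb 1$. By (2.2), (3.5) and (3.6), $\tilde\sigma$ is accepted with probability at most
$$H(X|J)_\omega/N+V(L,t)\,p_{\rm guess}(X|JA)_\omega.$$
The difference of the two acceptance probabilities is bounded by (3.7), which proves the claim. ∎

**Lemma 3.8.** Fix $1\le z<\infty$ and $\zeta>0$. Suppose that $\rho^{(n)}$ has a hint $J$ for which $a_n=H(X|J)$ and $b_n=p_{\rm err}(X|JA^n)>0$ satisfy
$$b_n^z\,a_n^{1-z}\ge2^{-n\zeta-o(n)}.\tag{3.9}$$
Then $b_n\ge2^{-n\zeta-o(n)}$. If $\liminf L_nb_n>0$, no rate $R>\zeta/\xi_z(\sigma)$ is achievable. If $L_nb_n\to\infty$, then $T\to1$ at every such rate.

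**Proof.** The first claim follows from $b_n\le p_{\rm err}(X|J)\le a_n$.

Choose $s$ such that $Q=Q_{s,z}(\sigma_0,\sigma_1)$ satisfies $-R\log Q>\zeta$. Apply Proposition 3.7 to the target $\sigma^{(m)}$, with $L$ independent hints, $N=nLa_n$ and $t=Lb_n/n^2$. By (3.3), the three subtracted terms are at most
$$\frac1n,\qquad n^3\Big(\frac{Q^m}{b_n^za_n^{1-z}}\Big)^{1/z},\qquad e^{-(1-o(1))Lb_n}.$$
The first two tend to zero, and both remaining claims follow. ∎

#### 3.2.2 Construction of the hint

We extract equally weighted pairs of pure states from $\rho^{(n)}$. These are the components studied in [VTH25].

**Lemma 3.9.** For every $\zeta>\xi_z(\rho)$ there are hints satisfying (3.9).

**Proof.** Let $d$ be the dimension of $\rho_x$. Write $\rho_0^{\otimes\ell}=\sum_\lambda\lambda P_\lambda$ and $\rho_1^{\otimes\ell}=\sum_\mu\mu P'_\mu$, summing over distinct nonzero eigenvalues. Put $g_{\lambda\mu}=\|P_\lambda P'_\mu\|_{2z}^{2z}$. Let $I$ be the set of pairs with $g_{\lambda\mu}>0$, so that $1\le|I|\le(\ell+1)^{2d}$. The triangle inequality gives
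$$2^{-\ell\xi_z(\rho)}\le Q_{s,z}(\rho_0,\rho_1)^\ell\le|I|^{2z}\max_I(\lambda g_{\lambda\mu})^s(\mu g_{\lambda\mu})^{1-s}.$$
Fix $\ell$ so large that this maximum is at least $2^{-\ell\zeta}$ for all $s\in[0,1]$. By the minimax theorem, there is a distribution on $I$ under which both $\log(\lambda g_{\lambda\mu})$ and $\log(\mu g_{\lambda\mu})$ have mean at least $-\ell\zeta$.

Split the $n$ copies into blocks of length $\ell$. Assign pairs from $I$ to the blocks with these frequencies, up to rounding. On each leftover copy, use a fixed nonorthogonal pair of eigenprojections of $\rho_0$ and $\rho_1$ with nonzero eigenvalues. Let $P,P'$ be the resulting tensor products, and let $u$ be the smaller of the two products of eigenvalues. Then
$$uP\le\rho_0^{\otimes n},\qquad uP'\le\rho_1^{\otimes n},\qquad u\|PP'\|_{2z}^{2z}\ge2^{-n\zeta-O(1)}.$$

Take a singular value decomposition $PP'=\sum_jc_j|e_j\rangle\langle f_j|$ with $c_1\ge c_2\ge\dots>0$. The $e_j$ are orthonormal in the range of $P$, the $f_j$ are orthonormal in the range of $P'$, and $\langle e_j|f_j\rangle=c_j$. Since $\sum_{j\le d^n}1/j=O(n)$, some $k$ satisfies
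$$u\,k\,c_k^{2z}\ge2^{-n\zeta-o(n)}.$$

Put $\theta=u\min\{p_0,p_1\}$. For $j\le k$, let the hint value $j$ have the block $\theta|e_j\rangle\langle e_j|$ for $x=0$ and $\theta|f_j\rangle\langle f_j|$ for $x=1$. Assign the positive remainder of $p_x\rho_x^{\otimes n}$ to a further hint value that reveals $x$. Then $a_n=2\theta k$, and the Helstrom formula gives
$$b_n=\theta\sum_{j\le k}\Big(1-\sqrt{1-c_j^2}\Big)\ge\theta kc_k^2/2.$$
Hence $b_n^za_n^{1-z}\ge2\theta k(c_k^2/4)^z$, which is (3.9). ∎

To prove Theorem 3.3, take $\xi_z(\rho)<\zeta<r$. The hints of Lemma 3.9 then satisfy $L_nb_n\to\infty$. Apply Lemma 3.8 and let $\zeta$ decrease to $\xi_z(\rho)$. ∎

## 4 SD-dilution for many labels

The golden unit of [SDGWW21] is a commuting source. We now consider dilution from any commuting source.

**Theorem 4.1 (Three costs).** Let $\rho$ be commuting and $\sigma$ faithful. Let $\lambda_\sigma$ be the smallest of the eigenvalues of $\sigma_0$ and $\sigma_1$. Then
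$$R_L(\rho\mapsto\sigma)=\begin{cases}\xi(\rho)/\xi(\sigma)&\text{if }\Lambda_n\to0,\\[2pt] \xi(\rho)/\xi_\infty(\sigma)&\text{if }\liminf\Lambda_n>0\text{ and }\Lambda_n\le2^{o(n)},\\[2pt] \xi(\rho)/\hat\xi(\sigma)&\text{if }r>\dfrac{\xi(\rho)}{\hat\xi(\sigma)}\log\dfrac1{\lambda_\sigma}.\end{cases}$$
Whenever $\liminf\Lambda_n>0$, the rate lies between the last two values.

**Remark 4.2.** The proof uses only that $\rho^{(n)}$ is commuting and satisfies (2.5). It therefore also applies to golden units with $n$ SD-bits, whose error probability is $2^{-n-1}$, with $\xi(\rho)$ replaced by one. The SD-cost per copy of $\sigma$ in the three regimes is thus $\xi(\sigma)$, $\xi_\infty(\sigma)$ and $\hat\xi(\sigma)$.

**Corollary 4.3.** If $\rho$ and $\sigma$ are faithful and $r>\hat\xi(\rho)\log(1/\lambda_\sigma)/\hat\xi(\sigma)$, then $R_L(\rho\mapsto\sigma)\le\hat\xi(\rho)/\hat\xi(\sigma)$.

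**Proof.** By (2.6), a channel turns $\hat\rho$ into $\rho$ copy by copy. Hence $R_L(\rho\mapsto\sigma)\le R_L(\hat\rho\mapsto\sigma)$, and Theorem 4.1 applies to $\hat\rho$. ∎

Theorem 3.2 already gives the first case of Theorem 4.1 and the lower bound $\xi(\rho)/\hat\xi(\sigma)$.

### 4.1 Proof of Theorem 4.1 — The log-Euclidean regime

#### 4.1.1 Achievability

Let $s$ attain the minimum defining $\xi_\infty(\sigma)$. It lies in $(0,1)$, because $\xi_\infty(\sigma)>0$. Let $\tau$ be the state proportional to $e^{s\ln\sigma_0+(1-s)\ln\sigma_1}$. Stationarity in $s$ gives $\operatorname{Tr}\tau(\ln\sigma_0-\ln\sigma_1)=0$. The relative entropies therefore satisfy
$$D(\tau\|\sigma_0)=D(\tau\|\sigma_1)=\xi_\infty(\sigma).$$

We use the strong converse estimate of Ogawa and Nagaoka [ON00]. For faithful states $A,B$, $\nu>0$ and $0<u\le1$,
$$\operatorname{Tr}(A-\nu B)_+\le\nu^{-u}\operatorname{Tr}A^{1+u}B^{-u}.\tag{4.1}$$

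Let $0<R<\xi(\rho)/\xi_\infty(\sigma)$, $w=n^3\varepsilon$ and $\Omega_n=w\tau^{\otimes m}$. Then $q_x/w\ge2^{m(\xi_\infty(\sigma)+\alpha)}$. Also $\log\operatorname{Tr}\tau^{1+u}\sigma_x^{-u}=u\,\xi_\infty(\sigma)+O(u^2)$. For a small fixed $u$, (4.1) gives
$$L\sum_x\operatorname{Tr}(\Omega_n-q_x\sigma_x^{\otimes m})_+\le2n^3\Lambda\,2^{-mu\alpha/2}.$$
This tends to zero when $\Lambda\le2^{o(n)}$, so $R$ is achievable by Lemma 3.6.

#### 4.1.2 Converse

Assume only that $\liminf\Lambda_n>0$. As the hint for $\rho^{(n)}$, take the outcome of a measurement in a common eigenbasis. Then $b_n=\varepsilon$, and Fano's inequality gives $a_n\le h(\varepsilon)=O(n\varepsilon)$. So (3.9) holds with $\zeta=\xi(\rho)$ for every finite $z$. Lemma 3.8 gives $R_L\le\xi(\rho)/\xi_z(\sigma)$, and we let $z\to\infty$.

### 4.2 Proof of Theorem 4.1 — The geometric regime

It remains to prove the converse in the third case. We construct a test for each label string, such that no single state passes the tests of many strings.

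**Proposition 4.4.** Let $\omega$ be a commuting source on $\{0,1\}^L$. Suppose that $0\le W_0,W_1\le K\mathbb 1$ and $W_0+W_1\ge\mathbb 1$, and put $w=\sum_xq_x\operatorname{Tr}W_x\sigma_x$. For every CDS map $\mathcal N$ and every $t>0$,
$$T(\mathcal N(\omega),\sigma^{\otimes L})\ge1-\frac{Lw}K-e^{-t/(2K)}-2\sqrt{V(L,t)\,p_{\rm guess}(\omega)}.$$

**Proof.** Put $G_b=\mathbb 1-W_b/K$ for a bit $b$, and $G_x=\bigotimes_iG_{x_i}$ for a string $x$. The test $\sum_x|x\rangle\langle x|\otimes G_x$ accepts $\sigma^{\otimes L}$ with probability $(1-w/K)^L\ge1-Lw/K$.

The inequality $2\|A^\dagger B\|\le\|AA^\dagger+BB^\dagger\|$ [BK90] gives
$$\|G_0^{1/2}G_1^{1/2}\|\le\tfrac12\|G_0+G_1\|\le1-\tfrac1{2K}.$$
So strings at distance greater than $t$ satisfy $\|G_x^{1/2}G_{x'}^{1/2}\|\le\eta:=e^{-t/(2K)}$. If $x^1,\dots,x^k$ are pairwise that far apart, then
$$\Big\|\sum_jG_{x^j}\Big\|=\Big\|\big[G_{x^i}^{1/2}G_{x^j}^{1/2}\big]_{i,j}\Big\|\le1+k\eta.\tag{4.2}$$

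Fix a state $\tau$ and $\theta>0$, and consider the set of strings with $\operatorname{Tr}G_x\tau>\eta+\theta$. By (4.2), a maximal subset with pairwise distances greater than $t$ has at most $1/\theta$ elements. The whole set therefore has at most $V(L,t)/\theta$ elements.

Let $P(x,a)$ be the joint distribution describing $\omega$ in a common eigenbasis $|a\rangle$. Write $\mathcal E_\pi(|a\rangle\langle a|)=P(\pi|a)\,\tau_{a,\pi}$, with $\tau_{a,\pi}$ a state. The output is accepted with probability
$$\sum_{a,\pi}P(\pi|a)\sum_xP(x,a)\operatorname{Tr}G_{\pi(x)}\tau_{a,\pi}\le\eta+\theta+\frac{V(L,t)}\theta\sum_a\max_xP(x,a).$$
The last sum is $p_{\rm guess}(\omega)$. Optimizing over $\theta$ proves the claim. ∎

Now take $R>\xi(\rho)/\hat\xi(\sigma)$, close enough to this value that $r>R\log(1/\lambda_\sigma)$. Put $\kappa=\min\{q_0,q_1\}\lambda_\sigma^m$. Then $q_x\sigma_x^{\otimes m}\ge\kappa\mathbb 1$ and $L\kappa\to\infty$.

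Consider the basis $v_{y_1}\otimes\cdots\otimes v_{y_m}$ from (2.6). Let $Z_0$ be the linear map that fixes the basis vectors with $q_0\prod_iP_0(y_i)\le q_1\prod_iP_1(y_i)$ and annihilates the others. Put $Z_1=\mathbb 1-Z_0$ and $W_x=2Z_x^\dagger Z_x$. Then
$$W_0+W_1=\mathbb 1+(Z_0-Z_1)^\dagger(Z_0-Z_1)\ge\mathbb 1.$$
By (2.6) and (2.5),
$$w=\sum_xq_x\operatorname{Tr}W_x\sigma_x^{\otimes m}=2\,p_{\rm err}(\hat\sigma^{(m)})\le2^{-\alpha n}\varepsilon.$$

Since $\kappa\operatorname{Tr}(W_0+W_1)\le w$, we have $\|W_x\|\le w/\kappa$ and $\kappa\le w$. Thus $K=nLw$ is admissible, and $\Lambda\ge L\kappa\to\infty$. Apply Proposition 4.4 to $\sigma^{(m)}$ with $t=\Lambda/n^2$. By (3.3),
$$T\ge1-\frac1n-\exp\Big(-\frac{2^{\alpha n}}{2n^3}\Big)-2e^{-(1-o(1))\Lambda/2}\ \longrightarrow\ 1.$$
So neither $R$ nor any larger rate is achievable. This completes the proof of Theorem 4.1. ∎

## 5 Examples

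### 5.1 Qubit sources

Up to a unitary, two distinct faithful qubit states with equal spectra have Bloch vectors
$$\tanh\beta\,\big(c,\ 0,\ \pm\sqrt{1-c^2}\big),\qquad\beta>0,\quad0\le c<1.\tag{5.1}$$
They commute exactly when $c=0$.

The matrices $A=2\cosh\beta\,\sigma_0$ and $B=2\cosh\beta\,\sigma_1$ have determinant one. So does $A^{s/2z}B^{(1-s)/z}A^{s/2z}$, and half its trace is
$$c^2\cosh(\beta/z)+(1-c^2)\cosh\big((2s-1)\beta/z\big).$$
This is smallest at $s=1/2$. Computing the eigenvalues there gives
$$2^{-\xi_z}=\frac{\cosh\big(2z\operatorname{arsinh}(c\sinh\frac\beta{2z})\big)}{\cosh\beta}.\tag{5.2}$$

In (2.6), the states $\tau_y$ are the ends of the chord through the two Bloch vectors. Hence $\hat\sigma$ is a binary symmetric source with bias $\tanh\beta\sqrt{(1-c^2)/(1-c^2\tanh^2\beta)}$. The three costs are given by
$$2^{-\xi}=c^2+\frac{1-c^2}{\cosh\beta},\qquad2^{-\xi_\infty}=\frac{\cosh c\beta}{\cosh\beta},\qquad2^{-\hat\xi}=\frac1{\sqrt{1+(1-c^2)\sinh^2\beta}}.$$

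For $\beta=\ln16$ and $c=3/4$, they are about $0.70$, $0.98$ and $2.42$ SD-bits. For fixed $c>0$ and $\beta\to\infty$, the first stays bounded, while $\xi_\infty\sim(1-c)\beta\log e$ and $\hat\xi\sim\beta\log e$. So both $\xi_\infty/\xi$ and $\hat\xi/\xi_\infty$ are unbounded on this family.

**Theorem 5.1 (Collapse of reversibility).** Let $\rho$ and $\sigma$ be sources of the form (5.1), not both commuting. Let $(L_n)$ and $(L'_n)$ have growth exponents $r>\xi(\rho)$ and $r'>\xi(\sigma)$. Then
$$R_L(\rho\mapsto\sigma)\,R_{L'}(\sigma\mapsto\rho)<1,$$
unless the two sources have the same parameters $(\beta,c)$.

**Proof.** The product is at most one by Theorem 3.2. Suppose it equals one, and let the parameters of $\rho$ and $\sigma$ be $(\beta,c)$ and $(\beta',c')$. By Corollary 3.4, $\xi_z(\rho)=R\,\xi_z(\sigma)$ on an interval, for a constant $R>0$. Formula (5.2) is real-analytic for $z>0$, so the identity extends to all $z>0$.

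If $c>0$, put $g=2\ln(1/c)>0$. As $z\downarrow0$,
$$2z\operatorname{arsinh}\Big(c\sinh\frac\beta{2z}\Big)=\beta-gz+O(e^{-\beta/z}).$$
Hence $\xi_z\to0$ when $c>0$, whereas $\xi_z$ is a positive constant when $c=0$. It follows that both $c$ and $c'$ are positive. With $g'=2\ln(1/c')$, the function
$$\ln\frac{\cosh\beta}{\cosh(\beta-gz)}-R\ln\frac{\cosh\beta'}{\cosh(\beta'-g'z)}$$
is real-analytic on $\mathbb R$ and vanishes to infinite order at zero. So it is identically zero.

Differentiating gives an identity of meromorphic functions,
$$g\tanh(\beta-gz)=R\,g'\tanh(\beta'-g'z).$$
All poles on the left have residue $-1$, and all poles on the right have residue $-R$. Thus $R=1$. Letting $z\to\infty$ gives $g=g'$, and setting $z=0$ gives $\beta=\beta'$. ∎

### 5.2 Sources attaining each of the new bounds

**Proposition 5.2.** For every $z_0\in(1,\infty)$ there are elementary sources such that
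$$R_L(\rho\mapsto\sigma)=\xi_{z_0}(\rho)/\xi_{z_0}(\sigma)=1\qquad\text{whenever }r>\xi_{z_0}(\rho),$$
while $\xi_z(\rho)/\xi_z(\sigma)>1$ for every other $z\in[1,\infty)$.

**Proof.** Put $f=1/(1+2^{z_0})$ and $w=2^{h(f)-1}$. Take uniform priors and
$$\rho_x=w\,\phi_x\oplus(1-w)|x\rangle\langle x|,\qquad\sigma_x=\tfrac12\psi_x\oplus\tfrac12|*\rangle\langle *|.$$
Here $\phi_0,\phi_1$ are pure states with squared overlap $2^{-f}$, and $\psi_0,\psi_1$ are pure states with squared overlap $1/2$. Then
$$\xi_z(\rho)=1-h(f)+zf,\qquad\xi_z(\sigma)=1-\log(1+2^{-z})=\min_{0\le p\le1}\{1-h(p)+zp\}.$$
The minimum is attained only at $p=1/(1+2^z)$. This proves the claims about the ratios, and Theorem 3.3 gives $R_L\le1$.

Let $0<R<1$. The pair $\sigma_0^{\otimes m},\sigma_1^{\otimes m}$ is a direct sum of pairs of pure states. Those with exactly $\lfloor fm\rfloor$ factors $\psi_x$ have squared overlap at least $2^{-fn}$. Their total weight is $w^m2^{-o(m)}\ge w^n$. Let $\tau_x$ be this part of $\sigma_x^{\otimes m}$, normalized.

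A channel can map a pure pair to any pure pair with at least the same overlap, and so some channel maps $\phi_x^{\otimes n}$ to $\tau_x$. Now measure which summand each copy of $\rho_x$ lies in. With probability $w^n$ the state is $\phi_x^{\otimes n}$, and we apply that channel. Otherwise we learn $x$ and prepare $(\sigma_x^{\otimes m}-w^n\tau_x)/(1-w^n)$. The output is exactly $\sigma_x^{\otimes m}$. Doing this for each label shows that $R$ is achievable. ∎

## 6 Reversibility under a larger class of free operations

Locally balanced channels were introduced by Gour, Wilde, Brandsen and Geng [GWBG22]. We use their version for classical labels:
$$|x\rangle\langle x|\otimes\tau\ \longmapsto\ \sum_y|y\rangle\langle y|\otimes\mathcal E_{y|x}(\tau).$$
The maps $\mathcal E_{y|x}$ are completely positive, and all sums $\sum_y\mathcal E_{y|x}$ and $\sum_x\mathcal E_{y|x}$ equal one channel $\mathcal E$.

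Every CDS map acts on sources in this way. For a binary label, the conditions force $\mathcal E_{0|0}=\mathcal E_{1|1}$ and $\mathcal E_{0|1}=\mathcal E_{1|0}$, so the two classes coincide. The construction below is in the spirit of state formation with quantum feedback [JGW25].

**Theorem 6.1.** If CDS maps are replaced by locally balanced maps in Definition 3.1, the optimal rate is $\xi(\rho)/\xi(\sigma)$ for every sequence $(L_n)$.

**Proof.** If $p_x\rho_x\le Y$ for all $x$, then every output block is at most $\mathcal E(Y)$. By (2.1), the guessing probability does not increase. The converse of Section 3.1.2 therefore applies.

Let $0<R<\xi(\rho)/\xi(\sigma)$. If $\Lambda\le1/n$, use (3.4). Otherwise $D'\le2T$, as in Lemma 3.6. Put $t=n\Lambda$, $V=V(L,t)$ and $g=(1-\varepsilon')^L$. Since $L\varepsilon'\ge2^{\alpha n}\Lambda$, (3.2) gives $Vg\to0$. As $g\ge2^{-L}$, we may assume $2V\le2^L$.

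Let $S_y$ be the blocks of the target. By (2.1), there is $Y$ with $Y\ge S_y$ for all $y$ and $\operatorname{Tr}Y=g$. Define
$$\tilde S_y=\frac{S_y+2V\,2^{-L}\,Y}{1+2Vg},\qquad\tilde S=\sum_y\tilde S_y.$$
These blocks form a source within trace distance $2Vg$ of the target, and
$$V\tilde S_y\le\frac{2VY}{1+2Vg}\le\tilde S.$$

Let $\{M_{\hat x}\}$ be the product of the optimal measurements for the initial labels. Set
$$\mathcal E_{y|x}(\tau)=\sum_{\hat x}\operatorname{Tr}(M_{\hat x}\tau)\,C^{\hat x}_{y|x},\qquad C^{\hat x}_{y|x}=\begin{cases}\tilde S_y&\text{if }|x\oplus\hat x|\le t,\\ (\tilde S-V\tilde S_y)/(2^L-V)&\text{otherwise.}\end{cases}$$
The operators $C^{\hat x}_{y|x}$ are positive, and summing them over either $x$ or $y$ gives $\tilde S$. So the map is locally balanced. By Markov's inequality, $|x\oplus\hat x|\le t$ with probability at least $1-1/n$. Hence $T\le1/n+2Vg\to0$. ∎

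## 7 Summary and open questions

The reversibility theorem of [SDGWW21] extends to every fixed alphabet. It also extends to many independent binary labels, as long as they can all be guessed correctly with probability tending to one. For a commuting initial source and a faithful target, the cost per copy becomes log-Euclidean at that threshold and eventually becomes geometric. For general sources, the bounds given by $\xi_z$ take effect as the number of labels grows. Locally balanced maps remove all these losses, so the losses come from the requirement that relabelings be controlled by a measurement outcome.

We have not determined the rate between the second and third regimes of Theorem 4.1, where we only bound it by the two adjacent values. The exact rate between two general noncommuting sources beyond the threshold also remains open. Finally, it would be interesting to know whether the rigidity in Theorem 5.1 has a counterpart for faithful sources in higher dimensions.
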